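\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\cF}{\mathcal F}\newcommand{\cQ}{\mathcal Q}\newcommand{\cX}{\mathcal X}
\newcommand{\cC}{\mathcal C}\newcommand{\cW}{\mathcal W}\newcommand{\cG}{\mathcal G}
\newcommand{\cT}{\mathcal T}\newcommand{\fR}{\mathfrak R}
\newcommand{\EE}{\mathbb E}\newcommand{\PP}{\mathbb P}\newcommand{\RR}{\mathbb R}
\newcommand{\res}{\operatorname{res}}\newcommand{\spn}{\operatorname{span}}

\title{\textbf{Off-Policy Evaluation at the Rademacher Rate\\ for Every Bellman-Complete Class}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
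\maketitle

\begin{abstract}
We study off-policy evaluation in discounted Markov decision processes with an arbitrary Bellman-complete function class and no model for the density ratio. Guarantees based on fitting the Q-function inherit the rate of nonparametric regression, which is $n^{-1/4}$ for norm-bounded networks in high dimension. We show that the policy value can be estimated at the rate of the Rademacher complexity of the class, times a restricted $\chi^2$ coverage coefficient and a factor subpolynomial in $n$. For norm-bounded deep networks the error is $n^{-1/2+o(1)}$, whatever the width and the dimension. For such classes the bound is optimal up to $n^{o(1)}$ at every transition kernel and data distribution. The subpolynomial factor cannot be removed. Over transition-invariant classes of complexity $n^{-1/2}$ with bounded coverage, the minimax error is $\Theta(n^{-1/2})$ when the discount factor is below $1/2$ and $n^{-1/2}\exp(\Theta(\sqrt{\log n}))$ when it is above $1/2$. The results are statistical: our main estimator takes exponential time.
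\end{abstract}

\section{Introduction}

Off-policy evaluation (OPE) asks for the value of a target policy, given transitions logged under another policy. When states are images or other high-dimensional objects, value functions are modeled by large classes such as deep networks. The basic theoretical question is how many samples such a class needs.

The standard theory assumes that the class is Bellman complete and that the data cover the target policy. \citet{ji} analyze deep fitted Q-evaluation (FQE) under these assumptions. For Besov smoothness $\alpha$ on a $d$-dimensional manifold, they prove an error of order $\kappa n^{-\alpha/(2\alpha+d)}$, where $\kappa$ is defined by a $\chi^2$-divergence restricted to the function class. This is the rate for estimating the whole Q-function. Bounds for general classes have the same form \citep{duan21,uehara}. They scale with a regression error, which can be as large as the square root of the Rademacher complexity $\fR_n$.

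The value is a single number, so one hopes to do better. In one-step problems, balancing weights achieve an error of order $\kappa\fR_n$ \citep{kallus18,hw}. For long horizons, faster rates have required more structure, such as a model for the density ratio \citep{ku,uehara} or a linear sieve with smoothness $\alpha>d$ \citep{wqw}. This leaves open whether completeness and coverage alone allow the one-step rate.

\medskip\noindent{\bf Main results.} We show that they do, up to a subpolynomial factor, and we identify that factor. Let $\gamma$ be the discount factor and $H=1/(1-\gamma)$. In this summary $\gamma$ is fixed.

\smallskip\noindent{\bf (I)} For every Bellman-complete class, an estimator that does not know $\kappa$ has error
\[
\kappa\,(\fR_n+n^{-1/2})\cdot n^{o(1)}
\]
and reports a valid confidence interval of this width (Theorem~\ref{thm:upper}, Corollary~\ref{cor:complete}). For any fixed $\eta>0$, the last factor is at most $n^{\eta}\operatorname{poly}(H)$. The coefficient $\kappa$ can be replaced by a modulus of continuity that is always finite. When $\fR_n=O(n^{-1/2})$, this modulus is also a lower bound at every instance (Proposition~\ref{prop:local}).

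\smallskip\noindent{\bf (II)} The exact one-step rate is impossible in general. Over transition-invariant classes with $\fR_n\le n^{-1/2}$ and $\kappa^2\le2$, the minimax error is
\begin{equation}\label{eq:threshold}
\Theta(n^{-1/2})\ \text{ if }\gamma<\tfrac12,
\qquad
n^{-1/2}\exp\big(\Theta(\sqrt{\log n})\big)\ \text{ if }\gamma>\tfrac12,
\end{equation}
with constants depending on $\gamma$ (Theorems~\ref{thm:upper}--\ref{thm:exact}).

\smallskip\noindent{\bf (III)} The factor disappears for classes that linear spaces approximate well. These include H\"older balls on $d$-dimensional manifolds with $\alpha>d/2$ (Theorem~\ref{thm:exact}).

Table~\ref{tab} compares these results with earlier rates.

\begin{table}[htb]
\centering
\caption{Dependence on $n$ for fixed horizon and coverage, under completeness and without a density-ratio model. Logarithms are omitted in the first two rows.}\label{tab}
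\smallskip
\begin{tabular}{l|l|l}
\hline
Work & Class & Error\\\hline
\citet{ji} & Besov on a manifold & $n^{-\alpha/(2\alpha+d)}$\\
\citet{uehara} & general & regression rate, up to $\sqrt{\fR_n}$\\
\citet{wqw} & H\"older, $\alpha>d$, density bounded below & $n^{-1/2}$\\\hline
This work & general & $(\fR_n+n^{-1/2})\,n^{o(1)}$\\
 & norm-bounded deep networks & $n^{-1/2+o(1)}$\\
 & Besov on a manifold & $n^{-\min\{1/2,\alpha/d\}+o(1)}$\\
 & lower bound, $\fR_n\le n^{-1/2}$, $\gamma>1/2$ & $n^{-1/2}e^{c\sqrt{\log n}}$\\\hline
\end{tabular}
\end{table}

\paragraph{Additional Related Work}
The closest method is Q-MMR \citep{li}, which learns one weight per sample by matching moments forward in time. Its main bound holds under realizability alone, but it is data dependent and contains the matching losses and the norms of the learned weights. Its a priori version needs a further assumption and has a dimension-dependent higher-order term. Sequential balancing also appears in \citet{viviano}, who build on \citet{athey}. We take per-sample balancing weights from this literature, and the use of the occupancy equation as a test from \citet{liu}. The list-shrinking scheme, the overfitting lemma behind it, and the lower-bound construction are, to our knowledge, new.

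Restricted $\chi^2$ coverage comes from \citet{duan20}. The modulus of continuity is due to \citet{donoho} and was used for one-step OPE by \citet{mou}. For finite classes, regression already has a root-$n$ rate \citep{chen}, and \citet{xi} study the horizon dependence in that case. \citet{vdl} replace completeness by realizability of the density ratio.

\paragraph{Notation}
For a finite signed measure $\nu$, we write $\nu(f)=\int f\,d\nu$, and $\|\nu\|_1$ is its total variation norm. The point mass at $x$ is $\delta_x$, and $\|f\|_\mu$ is the $L^2(\mu)$ norm. The $\varepsilon_i$ are independent uniform signs. The letter $C$ denotes constants, absolute unless stated otherwise. Logarithms are natural. As usual, suprema and selections are assumed measurable.

\section{Preliminaries}

\subsection{Discounted Markov Decision Process}
Let $\cX$ be the state-action space and fix a target policy $\pi$. Let $P(\cdot\mid x)$ be the law of the next state-action pair under $\pi$. Let $r$ be the mean reward and $\xi$ the known law of the first pair. The Bellman operator is $\cT f=r+\gamma Pf$. The occupancy measure and the value are
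\[
q=(1-\gamma)\sum_{t\ge0}\gamma^t\xi P^t,\qquad v=H\,q(r).
\]
We observe $n$ i.i.d.\ triples $(x_i,r_i,x_i')$. Here $x_i\sim\mu$ with $\mu$ unknown, $r_i\in[-1,1]$ has conditional mean $r(x_i)$, and $x_i'\sim P(\cdot\mid x_i)$. The pair $x_i'$ is obtained by drawing an action from $\pi$ at the logged next state.

\subsection{Complexity and Coverage}
For a class $\cF$ of bounded functions, define a seminorm on signed measures and the Rademacher complexity by
\[
\|\nu\|=\sup_{f\in\cF}|\nu(f)|,\qquad
\fR_n(\cF)=\sup_{y_1,\dots,y_n\in\cX}\EE\Big\|\frac1n\sum_{i=1}^n\varepsilon_i\delta_{y_i}\Big\|.
\]
We write $\fR_n$ for $\fR_n(\cF)$. Coverage is measured by
\[
\kappa(\cF)=\max\Big\{1,\ \sup_{f\in\cF}\frac{|q(f)|}{\|f\|_\mu}\Big\},\qquad
\omega(\rho)=\sup\{q(f):f\in\cF,\ \|f\|_\mu\le\rho\},
\]
with $0/0=0$. Thus $\kappa(\cF)^2-1$ is the positive part of the restricted $\chi^2$-divergence, and it is at most the Pearson divergence $\chi^2(q,\mu)$. We always have $\omega(\rho)\le\kappa(\cF)\rho$. If $\cF$ is convex and contains $0$, scaling $f$ by $\rho/(\|f\|_\mu+\rho)$ gives
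\begin{equation}\label{eq:modulus}
q(f)\le\frac{\omega(\rho)}{\rho}\,(\|f\|_\mu+\rho)\qquad\text{for all }f\in\cF .
\end{equation}

\section{Evaluation by Testing and Thinning}\label{sec:alg}

The estimator keeps a finite list of signed measures, each a candidate for $q$. Given a batch of $m$ triples and a budget $B$, let
\[
\cW=\{w\in\RR^m:\|w\|_2\le2B/\sqrt m\}.
\]
For a candidate $c$, choose balancing weights and form two weighted samples:
\begin{equation}\label{eq:balance}
w^c\in\arg\min_{w\in\cW}\Big\|\sum_iw_i\delta_{x_i}-c\Big\|,\qquad
\nu_c=\sum_iw_i^c\delta_{x_i},\qquad \nu_c'=\sum_iw_i^c\delta_{x_i'}.
\end{equation}
The weights depend on the batch only through the $x_i$. The candidate \emph{passes at tolerance $\tau$} if
\begin{equation}\label{eq:test}
\|\nu_c-c\|+\|(1-\gamma)\xi+\gamma\nu_c'-c\|\le11\tau .
\end{equation}
To \emph{thin} a set at scale $\tau$ is to keep a maximal subset whose pairwise distances exceed $\tau$.

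The inputs are $\cF$, a confidence level $\delta$, and the constant $\Gamma$ of Assumption~\ref{ass} below. Set
\begin{gather*}
\rho_n=\fR_n+\sqrt{\log(n/\delta)/n},\qquad R=24\Gamma,\qquad
J=1+\Big\lceil\sqrt{\log n/\log R}\,\Big\rceil,\qquad m=\lfloor n/(J+1)\rfloor,\\
\rho=3\rho_n\sqrt{n/m},\qquad \lambda_j=R^j\sqrt{\log(2m^2+1)},\qquad \tau_j=100B\rho\lambda_j .
\end{gather*}
Any known upper bound can replace $\fR_n$ in $\rho_n$, both here and in the guarantee.

\medskip\noindent\fbox{\parbox{0.97\linewidth}{
\textbf{Algorithm 1.} Split the data into batches $0,\dots,J$ of size $m$. For $B=1,2,4,\dots$ with $B\le2\sqrt n$:
\begin{enumerate}
\item On batch $0$, thin $\{\sum_iw_i\delta_{x_i}:w\in\cW\}$ at scale $\tau_0$ to obtain $\cC_0$.
\item For $j=1,\dots,J$, test every $c\in\cC_{j-1}$ on batch $j$ at tolerance $\tau_{j-1}$. Thin the candidates that pass at scale $\tau_j$ to obtain $\cC_j$.
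\item If $\cC_J\neq\emptyset$, pick $\hat q\in\cC_J$, return $\hat v=H\sum_iw_i^{\hat q}r_i$ (on batch $J$) and $\hat b=H\tau_J$, and stop.
\end{enumerate}
If no budget succeeds, return $\hat q=\xi$, $\hat v=0$ and $\hat b=2H$.}}

\section{Main Results}

\begin{assumption}[Bellman closure]\label{ass}
The class $\cF$ is convex, symmetric and bounded by $1$. For some $\Gamma\ge1$,
\[
r\in\cF,\qquad \gamma P\cF\subseteq\cF,\qquad (I-\gamma P)^{-1}\cF\subseteq\Gamma\cF .
\]
\end{assumption}

Call $\cF$ \emph{invariant} if it is convex, symmetric, uniformly closed and bounded by $1$, with $r\in\cF$ and $P\cF\subseteq\cF$. An invariant class satisfies the assumption with $\Gamma=H$, and $H\cF$ is then Bellman complete. For example, suppose that $r$ and all transition densities $p(s'\mid\cdot)$, taken with respect to a probability measure, lie in a pointwise closed, convex, symmetric class. Then the members of that class bounded by $1$ form an invariant class. Corollary~\ref{cor:complete} will show that every Bellman-complete class leads to Assumption~\ref{ass}.

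\begin{theorem}\label{thm:upper}
Suppose Assumption~\ref{ass} holds, $n\ge10$ and $\delta\in(0,1)$. With probability at least $1-\delta$, Algorithm~1 satisfies
\[
\max\big\{|\hat v-v|,\ H\|\hat q-q\|\big\}\ \le\ \hat b\ \le\ H\,\Lambda_n(\Gamma)\,\max\{\rho_n,\omega(\rho_n)\}\ \le\ H\,\Lambda_n(\Gamma)\,\kappa(\cF)\,\rho_n ,
\]
where $\Lambda_n(\Gamma)=C\,\Gamma^2(\log n)\exp\sqrt{\log n\cdot\log(24\Gamma)}$.
\end{theorem}

For every $\eta>0$, the exponential is at most $n^{\eta}(24\Gamma)^{1/(4\eta)}$. In particular, $\Lambda_n(\Gamma)=n^{o(1)}$ whenever $\Gamma=n^{o(1)}$.

\begin{corollary}\label{cor:complete}
Let $\cQ$ be any class that contains $0$ and is bounded by $H$. Suppose that for each $f\in\cQ$ there is $g\in\cQ$ with $\|\cT f-g\|_\infty\le\Delta$, where $\Delta\le1/2$ is known. Let $\Gamma=2+H\log(4nH)$ and $n\ge10$. There is an estimator such that, with probability at least $1-\delta$,
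\[
|\hat v-v|\le CH\,\Lambda_n(\Gamma)\,\kappa(\spn\cQ)\Big(\fR_n(\cQ)+H\Delta+H\sqrt{\log(n/\delta)/n}\Big).
\]
\end{corollary}

Both proofs are in Appendix~\ref{app:upper}. For nonconvex $\cQ$, coverage of $\spn\cQ$ can be more demanding than the coverage of $\cQ-\cQ$ used for FQE. It is still implied by a bound on $\chi^2(q,\mu)$ or on the density ratio. We now describe four consequences.

\medskip\noindent\textbf{(I) Deep networks in any dimension.} Consider depth-$L$ ReLU networks without biases, with inputs in the Euclidean unit ball and layers of Frobenius norm at most $M_1,\dots,M_L$. \citet[Theorem~1]{grs} prove
\[
\fR_n\le\big(\sqrt{2L\log2}+1\big)M_1\cdots M_L/\sqrt n .
\]
For a complete class of such networks, Corollary~\ref{cor:complete} gives error $\kappa n^{-1/2+o(1)}$. The width, the ambient dimension and the intrinsic dimension do not enter.

\medskip\noindent\textbf{(II) Manifolds and finite horizons.} A ball of $B^\alpha_{p_1,p_2}$ on a compact smooth $d$-dimensional manifold, with $p_1,p_2\ge1$ and $\alpha>d/p_1$, has sup-norm entropy $O(t^{-d/\alpha})$ at scale $t$ \citep{et}. Dudley's integral then gives $\fR_n=O(n^{-\min\{1/2,\alpha/d\}}\log n)$. This exponent exceeds $\alpha/(2\alpha+d)$ for all $\alpha$ and $d$.

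The time-inhomogeneous model of \citet{ji}, with horizon $H\ge2$ and $n$ samples per step, reduces to ours. Append the step $h$ to the state, add a terminal state, take $\gamma=1-1/H$, and multiply the reward at step $h$ by $\gamma^{H-h}$. This multiplies the value by $\gamma^{H-1}\ge1/e$. The data supply $n$ i.i.d.\ draws from the uniform mixture over steps. Suppose $\cG$ is invariant for every step. The functions whose time slices lie in $\cG$ and that vanish at the terminal state then form an invariant class $\cF$. It satisfies $\fR_n(\cF)\le H\fR_n(\cG)$. By Cauchy--Schwarz, $\kappa(\cF)^2$ is at most the average of the squared stepwise coefficients.

\medskip\noindent\textbf{(III) Policy selection.} The radius $\hat b$ is valid without any coverage, so it supports pessimism in the sense of \citet{xie}. Suppose Assumption~\ref{ass} holds for each policy in a finite set $\Pi$. Run Algorithm~1 for each at level $\delta/|\Pi|$, and let $\hat\pi$ maximize $\hat v^\pi-\hat b^\pi$. With probability at least $1-\delta$, we have $v^\pi-v^{\hat\pi}\le2\hat b^\pi$ for all $\pi\in\Pi$. Only the comparator needs to be covered.

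\medskip\noindent\textbf{(IV) Optimality at every instance.} The classical two-point argument gives the following.

\begin{proposition}\label{prop:local}
Fix $P$, $\xi$, $\mu$ and a convex symmetric class $\cF$ bounded by $1$. For every estimator, even one that knows $P$ and $\mu$, there is a reward law with mean in $\cF$ such that $|\hat v-v|\ge H\omega(n^{-1/2})/5$ with probability at least $1/3$.
\end{proposition}

By scaling, $\omega(\rho_n)\le\sqrt n\rho_n\,\omega(n^{-1/2})$. Suppose $\fR_n\le n^{-1/2+o(1)}$, $\Gamma=n^{o(1)}$ and $1\in\cF$. Then Theorem~\ref{thm:upper} and Proposition~\ref{prop:local} match up to $n^{o(1)}$ for every $P$ and $\mu$. So not knowing the dynamics costs at most a subpolynomial factor. The next theorem shows that it can cost that much.

\begin{theorem}\label{thm:lower}
For each $\gamma\in(1/2,1)$ there is $c>0$ such that the following holds for all large $n$. There are $\cX$, $\xi$, $\mu$, a class $\cF$ with $\fR_m(\cF)\le m^{-1/2}$ for all $m$, and a finite family of MDPs. In each of them, $\cF$ is invariant and $\kappa(\spn\cF)^2\le2$. Every estimator satisfies, on some member of the family,
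\[
\PP\Big(|\hat v-v|\ge n^{-1/2}e^{c\sqrt{\log n}}\Big)\ge\frac13 .
\]
\end{theorem}

The lower bound needs both a large discount factor and a high-dimensional class.

\begin{theorem}\label{thm:exact}
Let $\kappa\ge\kappa(\cF)$ be known, $n\ge10$ and $\delta\in(0,1)$. In each case below, some estimator satisfies the stated bound with probability at least $1-\delta$.

(a) If $\cF$ is invariant and $\gamma<1/2$, then $|\hat v-v|\le C_\gamma\,\kappa\big(\fR_n+\sqrt{\log(2/\delta)/n}\big)$.

(b) Suppose Assumption~\ref{ass} holds, and let $A\ge1$ and $p\in(0,2)$. Suppose that for each $t\in(0,1]$ there is a linear space $V_t$ of bounded functions, of dimension at most $At^{-p}$, such that every $f\in\cF$ is within $t$ of an element of $V_t$ in sup norm. Then
\[
|\hat v-v|\le C_p\,H\,\Gamma^{1+4/(2-p)}\,\kappa\sqrt{A\log(2/\delta)/n}.
\]
\end{theorem}

The proofs are in Appendices~\ref{app:lower} and~\ref{app:exact}. Theorems~\ref{thm:upper}, \ref{thm:lower} and \ref{thm:exact}(a), together with Proposition~\ref{prop:local}, give \eqref{eq:threshold} for the error attainable with probability $3/4$. Piecewise polynomials show that part (b) applies to H\"older balls on manifolds with $p=d/\alpha$.

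\paragraph{\textit{Sample Complexity Comparison}.}
For an invariant class with $\fR_n=O(n^{-1/2})$ and any fixed $\eta\in(0,1)$, accuracy $\epsilon$ requires $H^{O(1/\eta)}(\kappa/\epsilon)^{2+\eta}$ samples, up to constants. Regression-based bounds require $\operatorname{poly}(H)(\kappa/\epsilon)^4$ in the worst case. For H\"older balls with $\alpha>d/2$, we need $\operatorname{poly}(H)(\kappa/\epsilon)^2$ samples, against $\widetilde O(H^{4+2d/\alpha}(\kappa/\epsilon)^{2+d/\alpha})$ in \citet{ji}. The improvement is in $\kappa$ and $\epsilon$. Our powers of $H$ can be larger.

\subsection{Proof Overview of Theorem~\ref{thm:upper}}

\paragraph{Step 1: Test candidates instead of iterating.} Iterating the occupancy equation requires expressing each iterate as a weighted sample. This projection can double the error, which discounting offsets only for $\gamma<1/2$. Testing a fixed candidate involves no iteration, and a good candidate passes.

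\paragraph{Step 2: Describe the overfitting.} A list of size $e^k$ is too long for a union bound, so bad candidates pass too. However, each candidate can overfit only through a perturbation of total variation about $B\sqrt{k/m}$. At accuracy $\lambda B\rho$, such a perturbation is described by about $k/\lambda^2$ points.

\paragraph{Step 3: Shrink the list.} The occupancy equation is stable, so survivors that overfit in the same way are close to each other. Thinning therefore divides the logarithm of the list size by about $\lambda^2$, while multiplying the tolerance by $R$. With $\lambda\approx R^j$ in round $j$, no room for overfitting is left after about $\sqrt{\log n/\log R}$ rounds.

\section{Conclusion}

Under Bellman completeness and restricted coverage, the value of a policy can be estimated almost as accurately as in a one-step problem. The remaining factor is $\exp(\Theta(\sqrt{\log n}))$ in the worst case over invariant classes when $\gamma>1/2$.

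Several questions remain. Algorithm~1 takes exponential time. We have not determined the optimal dependence on $H$, nor the behavior at $\gamma=1/2$. The hard instances have bounded restricted coverage but no density ratio, and we do not know whether the factor persists when the density ratio is bounded.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use symmetrization and the contraction principle \citep{lt}, and the bounded differences inequality \citep{mcd}.

\subsection{Supporting Lemmas}

In the first three lemmas, $\cF$ is any convex symmetric class bounded by $1$. The numbers $u\ge1$ and $\rho\ge\fR_m+\sqrt{u/m}$ are arbitrary. The first lemma is a standard reduction to equal weights.

\begin{lemma}\label{lem:rad}
(a) For $s\le m$, $w\in\RR^s$ and points $y_1,\dots,y_s$,
\[
\EE\Big\|\sum_i\varepsilon_iw_i\delta_{y_i}\Big\|\le3\sqrt m\,\fR_m\|w\|_2 .
\]
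In particular, $\fR_s\le3\sqrt{m/s}\,\fR_m$.

(b) Let $w\in\cW$, and let $y_1,\dots,y_m$ be independent with laws $P_i$. Then $Z=\|\sum_iw_i(\delta_{y_i}-P_i)\|$ satisfies $\EE Z\le12B\fR_m$ and $\PP(Z>12B\rho)\le e^{-u}$.
\end{lemma}

\begin{proof}
(a) Take $\|w\|_2=1$ and $k_i=\lceil mw_i^2\rceil$, so that $\sum_ik_i\le2m$. Let $S_i$ be independent sums of $k_i$ uniform signs. Khintchine's inequality gives $\EE|S_i|\ge\sqrt{k_i/2}\ge|w_i|\sqrt{m/2}$. Since $S_i$ has the law of $\varepsilon_i|S_i|$, Jensen's inequality and contraction give
\[
\sqrt{m/2}\;\EE\Big\|\sum_i\varepsilon_iw_i\delta_{y_i}\Big\|\le\EE\Big\|\sum_iS_i\delta_{y_i}\Big\|\le2m\fR_m .
\]
The last step splits the signs into two groups of at most $m$.

(b) Symmetrization and (a) bound the mean. By bounded differences, $Z\le\EE Z+\|w\|_2\sqrt{2u}$ with probability at least $1-e^{-u}$.
\end{proof}

\begin{lemma}[Good weights exist]\label{lem:weights}
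Suppose $q(f)\le B(\|f\|_\mu+\rho)$ for all $f\in\cF$. With probability at least $1-9e^{-u}$ over $x_1,\dots,x_m\sim\mu$, some $w\in\cW$ satisfies $\|\sum_iw_i\delta_{x_i}-q\|\le26B\rho$.
\end{lemma}

\begin{proof}
Balls of $L^2(\mu)$ are weakly compact and $\cF$ is convex. The minimax theorem gives
\[
\min_{\|h\|_\mu\le B}\ \sup_{f\in\cF}\{q(f)-\mu(hf)\}=\sup_{f\in\cF}\{q(f)-B\|f\|_\mu\}\le B\rho .
\]
Take a minimizer $h$, and let $\bar h=h\mathbf 1\{|h|\le M\}$ with $M=B\sqrt{m/u}$. Then $\mu(|h-\bar h|)\le B^2/M\le B\rho$, so $\|\bar h\mu-q\|\le2B\rho$.

Put $w_i=\bar h(x_i)/m$. Since $\EE\exp(\bar h(x_i)^2/M^2)\le\exp((e-1)B^2/M^2)$, Markov's inequality gives $\sum_i\bar h(x_i)^2\le emB^2$ with probability at least $1-e^{-u}$. On this event $w\in\cW$.

Let $S=\sum_iw_i\delta_{x_i}-\bar h\mu$, and let $S'$ be an independent copy. Symmetrization and Lemma~\ref{lem:rad}(a) give $\EE\|S\|\le6B\rho$, so $\PP(\|S'\|\le12B\rho)\ge1/2$. Hence
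\[
\PP(\|S\|>24B\rho)\le2\,\PP(\|S-S'\|>12B\rho)\le4\,\PP\Big(\Big\|\sum_i\varepsilon_iw_i\delta_{x_i}\Big\|>6B\rho\Big).
\]
Given points for which $w\in\cW$, the last event has probability at most $e^{-u}$, by Lemma~\ref{lem:rad}(a) and bounded differences in the signs. The right side is therefore at most $8e^{-u}$.
\end{proof}

For a batch and $w\in\cW$, define the transition noise
\[
N_w=\sum_iw_i\big(\delta_{x_i'}-P(\cdot\mid x_i)\big).
\]

\begin{lemma}[Overfitting has low entropy]\label{lem:overfit}
Fix $x_1,\dots,x_m$ and a set $\mathcal A\subseteq\cW$ with $|\mathcal A|\le e^k$, where $k\ge0$. Suppose $u\ge\log m$, $\lambda\ge1$ and $s:=\lfloor k/\lambda^2\rfloor\le m$. With probability at least $1-3e^{-u}$, there is a set $\Theta$ of at most $(2m^2+1)^s$ signed measures such that every $N_w$ with $w\in\mathcal A$ is within $100B\rho\lambda$ of $\Theta$. If $s=0$, then $\Theta=\{0\}$.
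\end{lemma}

\begin{proof}
\emph{A common finite support.} Generate the next states in two stages. For each $i$, draw $y_{i1},\dots,y_{im}$ independently from $P(\cdot\mid x_i)$. Then set $x_i'=y_{iI_i}$, where the indices $I_i$ are independent and uniform. Let $\bar P_i$ be the empirical law of $y_{i1},\dots,y_{im}$. With probability at least $1-e^{-u}$, for all $i$,
\[
\|\bar P_i-P(\cdot\mid x_i)\|\le2\fR_m+\sqrt{2(u+\log m)/m}\le2\rho .
\]
Condition on such an array $(y_{il})$, and put $\bar N_w(I)=\sum_iw_i(\delta_{y_{iI_i}}-\bar P_i)$. Since $\sum_i|w_i|\le2B$, we have $\|N_w-\bar N_w(I)\|\le4B\rho$.

\emph{A perturbation of small total variation.} By Lemma~\ref{lem:rad}(b) and Markov's inequality, the set $G_w=\{I':\|\bar N_w(I')\|\le24B\rho\}$ has probability at least $1/2$. Let
\[
d_w(I)=\min_{I'\in G_w}\sum_i|w_i|\,\mathbf 1\{I_i\ne I_i'\}.
\]
Concentration for weighted Hamming distance on a product space \citep[Theorem~3.6]{mcd} states that $\PP(G_w)\,\PP(d_w\ge t)\le\exp(-t^2/(2\|w\|_2^2))$. Take $t=B\sqrt{8(k+u)/m}$ and a union bound. With probability at least $1-2e^{-u}$, every $w\in\mathcal A$ has $d_w(I)\le t$.

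Fix $w$, and let $I'$ attain the minimum. The measure $\bar N_w(I)-\bar N_w(I')$ is supported on the $m^2$ points $y_{il}$. Its total variation is at most $2t\le T+6B\rho$, where $T=6B\sqrt{k/m}$. Scaling it down if necessary gives a measure $\theta_w$ on these points with
\[
\|\theta_w\|_1\le T,\qquad \|N_w-\theta_w\|\le(4+24+6)B\rho .
\]

\emph{Sparsification.} If $s=0$, then $k<\lambda^2$ and $\|\theta_w\|\le T\le6B\rho\lambda$, which proves the claim. If $s\ge1$, we use Maurey's sampling argument \citep{pisier}. The measure $\theta_w$ is the mean of a random element of $\{0\}\cup\{\pm T\delta_{y_{il}}\}$. By symmetrization and Lemma~\ref{lem:rad}(a), the average of $s$ independent copies has expected distance from $\theta_w$ at most
\[
6\sqrt m\,\fR_mT/\sqrt s=36B\fR_m\sqrt{k/s}\le51B\rho\lambda ,
\]
where we used $k/s\le2\lambda^2$. Some average therefore achieves this bound. Let $\Theta$ be the set of all averages of $s$ elements of $\{0\}\cup\{\pm T\delta_{y_{il}}\}$.
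\end{proof}

The last lemma is deterministic. Define $\res(c)=(1-\gamma)\xi+\gamma cP-c$, so that $\res(q)=0$. Write $N_c=N_{w^c}=\nu_c'-\nu_cP$.

\begin{lemma}\label{lem:test}
Under Assumption~\ref{ass}, the following hold.

(a) $\|c-c'\|\le\Gamma\|\res(c)-\res(c')\|$ for all finite signed measures $c,c'$.

(b) If $c$ passes at tolerance $\tau$, then $\|\res(c)+\gamma N_c\|\le11\tau$.

(c) Suppose $\|c-q\|\le2\tau$, $\|N_c\|\le\tau$, and $\|\sum_iw_i\delta_{x_i}-q\|\le\tau$ for some $w\in\cW$. Then $c$ passes at tolerance $\tau$.

Parts (b) and (c) use only $\gamma P\cF\subseteq\cF$.
\end{lemma}

\begin{proof}
(a) For $f\in\cF$, let $g=(I-\gamma P)^{-1}f\in\Gamma\cF$. Then $(c-c')(f)=-(\res(c)-\res(c'))(g)$.

(b) The inclusion $\gamma P\cF\subseteq\cF$ gives $\|\gamma\nu P\|\le\|\nu\|$. Apply this to the identity
\[
\res(c)+\gamma N_c=\big[(1-\gamma)\xi+\gamma\nu_c'-c\big]+\gamma(c-\nu_c)P .
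\]

(c) Minimality of $w^c$ gives $\|\nu_c-c\|\le3\tau$, so $\|\nu_c-q\|\le5\tau$. Hence
\[
(1-\gamma)\xi+\gamma\nu_c'-c=\gamma N_c+\gamma(\nu_c-q)P+(q-c)
\]
has norm at most $8\tau$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

Use the parameters of Section~\ref{sec:alg} and $u=9\log(n/\delta)$. Lemma~\ref{lem:rad}(a) gives $\rho\ge\fR_m+\sqrt{u/m}$. Fix a budget $B$. In round $j$, condition on the earlier batches and on the $x_i$ of batch $j$. This fixes $\cC_{j-1}$ and all the weights $w^c$.

\emph{The list shrinks.} Let $\ell=\log(2m^2+1)$, $s_0=m$ and $s_j=\lfloor s_{j-1}R^{-2(j-1)}\rfloor$. We claim that $|\cC_j|\le e^{\ell s_j}$.

The set thinned on batch $0$ lies in a ball of radius $2B$ in a space of dimension at most $m$. Since $\tau_0\ge100B/\sqrt m$, a volume comparison gives $|\cC_0|\le(1+4B/\tau_0)^m\le e^{\ell m}$.

For the induction step, apply Lemma~\ref{lem:overfit} to $\{w^c:c\in\cC_{j-1}\}$ with $k=\ell s_{j-1}$ and $\lambda=\lambda_{j-1}$. Then $s=s_j$, and every $N_c$ is within $\tau_{j-1}$ of some $\theta\in\Theta$. If $c$ passes, Lemma~\ref{lem:test}(b) gives
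\begin{equation}\label{eq:cluster}
\|\res(c)+\gamma\theta\|\le12\tau_{j-1}.
\end{equation}
By Lemma~\ref{lem:test}(a), two survivors with the same $\theta$ are within $24\Gamma\tau_{j-1}=\tau_j$ of each other. Thinning keeps at most one of them, so $|\cC_j|\le|\Theta|\le e^{\ell s_j}$.

\emph{Any output is accurate.} We have $s_J\le mR^{-J(J-1)}<1$, so $s_J=0$ and $\Theta=\{0\}$ in round $J$. By \eqref{eq:cluster} and Lemma~\ref{lem:test}(a), every $\hat q\in\cC_J$ satisfies $\|\hat q-q\|\le12\Gamma\tau_{J-1}$.

Moreover, $s_J=0$ means that $\ell s_{J-1}<\lambda_{J-1}^2$. By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-u}$, every $c\in\cC_{J-1}$ satisfies
\[
\Big|\sum_iw_i^c\,(r_i-r(x_i))\Big|\le2B\sqrt{2(\lambda_{J-1}^2+u)/m}\le\tau_{J-1}.
\]
Since $r\in\cF$,
\begin{equation}\label{eq:value}
|\hat v-v|\le H\big(\tau_{J-1}+\|\nu_{\hat q}-\hat q\|+\|\hat q-q\|\big)\le H(12+12\Gamma)\tau_{J-1}\le H\tau_J=\hat b .
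\end{equation}
No coverage has been used so far.

\emph{A sufficient budget produces an output.} Let $B_*$ be the least power of two with $B_*\ge\max\{1,\omega(\rho_n)/\rho_n\}$. Since $\omega\le1$ and $\rho_n\ge n^{-1/2}$, we have $B_*\le2\sqrt n$. Take $B=B_*$. By \eqref{eq:modulus}, Lemma~\ref{lem:weights} applies to each batch and provides a weighted sample within $\tau_0$ of $q$. Hence $\cC_0$ contains a point within $2\tau_0$ of $q$.

Suppose the point $c\in\cC_{j-1}$ nearest to $q$ has $\|c-q\|\le2\tau_{j-1}$. By Lemma~\ref{lem:rad}(b), $\|N_c\|\le\tau_{j-1}$ with probability at least $1-e^{-u}$. Then $c$ passes, by Lemma~\ref{lem:test}(c). By maximality, $\cC_j$ contains a point within $2\tau_{j-1}+\tau_j\le2\tau_j$ of $q$. Thus $\cC_J\ne\emptyset$.

\emph{Conclusion.} There are at most $n^2$ pairs of a budget and a batch. The total failure probability is at most $15n^2e^{-u}\le\delta$. Outside the failure event, the algorithm stops at some $B\le B_*$, and
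\[
\hat b\le300HB_*\rho_n\sqrt{\ell n/m}\;R^J .
\]
Finally, $B_*\rho_n\le2\max\{\rho_n,\omega(\rho_n)\}$, $\sqrt{\ell n/m}\le C\log n$, and $R^J\le R^2\exp\sqrt{\log n\log R}$. \qed

\subsection{Proof of Corollary~\ref{cor:complete}}

Let $\mathbb B$ be the unit ball of the sup norm. Set
\[
\cG=\operatorname{conv}(\cQ-\cQ),\qquad \zeta=H(2\Delta+1/n),\qquad \cF=(\cG+\zeta\mathbb B)/(4H).
\]
The class $\cF$ is convex, symmetric and bounded by $1$. It contains $r/(4H)$, because $r=\cT0$ and $0\in\cQ$.

For $f,f'\in\cQ$, we have $\gamma P(f-f')=\cT f-\cT f'\in\cG+2\Delta\mathbb B$. Since $2\Delta+\gamma\zeta\le\zeta$, it follows that $\gamma P\cF\subseteq\cF$.

Let $t_0=\lceil H\log(4nH)\rceil$ and $f\in\cF$. The first $t_0$ terms of $\sum_{t\ge0}(\gamma P)^tf$ lie in $\cF$. The remainder has sup norm at most $H\gamma^{t_0}\le1/(4n)$, so it also lies in $\cF$. Thus Assumption~\ref{ass} holds with the stated $\Gamma$ for the rewards divided by $4H$.

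We have $4H\fR_n(\cF)\le2\fR_n(\cQ)+\zeta$. Put $\kappa=\kappa(\spn\cQ)$. For $g\in\cG$ and $\|h\|_\infty\le\zeta$,
\[
q(g+h)\le\kappa\|g\|_\mu+\zeta\le\kappa\|g+h\|_\mu+2\kappa\zeta .
\]
Hence $\omega(\rho_n)\le\kappa\rho_n+\kappa\zeta/(2H)$. Apply Theorem~\ref{thm:upper} and multiply by $4H$. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Proof of Proposition~\ref{prop:local}}

Choose $f\in\cF$ with $\|f\|_\mu\le n^{-1/2}$ and $q(f)\ge\frac45\omega(n^{-1/2})$. Compare rewards in $\{\pm1\}$ with mean $0$ and with mean $f/2$, drawn independently of the next state given $x$. The two values differ by at least $\frac25H\omega(n^{-1/2})$. The $\chi^2$-divergence between the data laws is at most $(1+\frac1{4n})^n-1\le e^{1/4}-1$. Their total variation distance is therefore below $1/3$, and Le Cam's two-point inequality gives the claim. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

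We build a layered chain with one action. Each layer hides a sign vector, and the mean of the state along that vector grows by a factor close to $2$ per layer. An extra coordinate, which is zero at every sampled input, keeps the class invariant despite this growth. A known drift makes the mean of that coordinate zero, so coverage is preserved.

\paragraph{Parameters.}
Choose a power of two $b$ such that $\beta=2(b-1)/b$ satisfies $\phi:=\beta\gamma>1$. Put $\theta=\beta-1\in(0,1)$. Let $T\subset\{\pm1\}^{b-1}$ consist of the rows of the Sylvester--Hadamard matrix of order $b$, with the constant column deleted. Distinct elements of $T$ have dot product $-1$. Define
\[
L+1=\Big\lfloor\sqrt{\tfrac{\log n}{2\log\phi}}\Big\rfloor,\qquad
s_\ell=\big\lceil\phi^{2\ell(L+1-\ell)}\big\rceil,\qquad D_\ell=(b-1)s_\ell\qquad(0\le\ell\le L+1),
\]
and, for $0\le\ell\le L$,
\[
p_\ell=(1-\gamma)\gamma^\ell,\qquad
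\eta_\ell=\frac{\phi^{\ell-L/2}}{p_\ell L\sqrt{n(L+1)}},\qquad
a_\ell=\eta_\ell\sqrt{(L+1)p_\ell}.
\]
Then $\eta_{\ell+1}=\beta\eta_\ell$, $s_0=s_{L+1}=1$ and $s_\ell\le2n^{1/4}$. Uniformly in $\ell$, both $\eta_\ell$ and $a_\ell$ are $n^{-1/2+o(1)}$. Take $n$ large enough that $\sum_\ell\eta_\ell\le1/2$ and $a_\ell^2D_\ell\le1/16$ for all $\ell$. Since $np_\ell a_\ell^2=\phi^{2\ell-L}/L^2$ and $s_{\ell+1}/s_\ell\le2\phi^{2(L-2\ell)}$,
\begin{equation}\label{eq:snr}
np_\ell a_\ell^2\sqrt{s_{\ell+1}/s_\ell}\le\sqrt2/L^2\qquad(0\le\ell\le L).
\end{equation}

On $\RR^{D_\ell}$ use the normalized product $\langle z,z'\rangle=D_\ell^{-1}\sum_jz_jz_j'$ and its norm $|z|$. Let $\Sigma_\ell=T^{s_\ell}$ for $1\le\ell\le L$, and let $\Sigma_0=\{\sigma_0\}$ be a single element of $T$. Any $\sigma,\sigma'\in\Sigma_\ell$ satisfy $-\frac1{b-1}\le\langle\sigma,\sigma'\rangle\le1$. Hence
\begin{equation}\label{eq:simplex}
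|\beta\langle\sigma,\sigma'\rangle-\theta|\le1 .
\end{equation}

\paragraph{States and data.}
For $\sigma\in\Sigma_\ell$, put $g_\sigma(z,t)=\langle\sigma,z\rangle+t$. The state space is the disjoint union of an absorbing state and the layers
\[
\cX_\ell=\Big\{(z,t)\in\RR^{D_\ell}\times\RR:\ |z|\le6,\ |t|\le4,\ \max_{\sigma\in\Sigma_\ell}|g_\sigma(z,t)|\le2+\sum_{k<\ell}\eta_k\Big\},\qquad0\le\ell\le L.
\]
The chain starts at $(\eta_0\sigma_0,0)\in\cX_0$. The \emph{data states} of layer $\ell$ are the $2D_\ell$ points $(\pm a_\ell D_\ell\mathbf e_j,0)$, where $\mathbf e_j$ is a standard basis vector. They lie in $\cX_\ell$, and $g_\sigma=\pm a_\ell\sigma_j$ there. The law $\mu$ spreads mass $p_\ell$ uniformly over them and gives the remaining mass to the absorbing state.

\paragraph{The family.}
An MDP is indexed by $\boldsymbol\sigma=(\sigma_\ell)\in\prod_{\ell=0}^L\Sigma_\ell$ and a sign $\iota$. For $x\in\cX_\ell$ with $\ell<L$, write $g=g_{\sigma_\ell}(x)$ and
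\[
M(x)=\big(\beta g\,\sigma_{\ell+1},\ \theta(\eta_\ell-g)\big).
\]
From a data state, the next state has independent $\pm1$ coordinates with mean vector $M(x)$. From any other state, the next state is $M(x)$. Layer $L$ leads to the absorbing state. For $\sigma'\in\Sigma_{\ell+1}$,
\begin{equation}\label{eq:backup}
g_{\sigma'}(M(x))=\big(\beta\langle\sigma',\sigma_{\ell+1}\rangle-\theta\big)\,g_{\sigma_\ell}(x)+\theta\eta_\ell .
\end{equation}
By \eqref{eq:simplex}, \eqref{eq:backup} and $|g|\le3$, the point $M(x)$ lies in $\cX_{\ell+1}$. Every sign vector lies in $\cX_{\ell+1}$ as well, so the transitions are well defined. Rewards take values $\pm1$, independently of the next state given $x$. Their mean is $r=\frac{\iota}{13}g_{\sigma_L}\mathbf 1_{\cX_L}$.

\paragraph{The class.}
Let $\cF$ be the convex hull of the functions
\[
\tfrac1{13}(\pm g_\sigma+c)\,\mathbf 1_{\cX_\ell},\qquad0\le\ell\le L,\quad\sigma\in\Sigma_\ell,\quad|c|\le\sum_{k=\ell}^{L-1}\eta_k .
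\]
It is symmetric and compact, and it contains $r$. Each generator is affine on its layer. By \eqref{eq:simplex} and \eqref{eq:backup}, $P$ maps a generator on layer $\ell+1$ to a convex combination of two generators on layer $\ell$. It maps the generators on layer $0$ to zero. Thus $P\cF\subseteq\cF$.

Give each state of $\cX_\ell$ the feature vector $(z,t,1)$, with different layers in orthogonal subspaces. Features have norm at most $\sqrt{53}$, and each generator is a linear functional of norm at most $\sqrt3/13$. Since $\sqrt{159}<13$, the class is bounded by $1$ and $\fR_m(\cF)\le m^{-1/2}$. In particular, $\cF$ is invariant.

\paragraph{Value and coverage.}
The state at time $\ell$ has mean $(\eta_\ell\sigma_\ell,0)$. This holds for $\ell=0$. If it holds for $\ell$, then $\EE g=\eta_\ell$, so the next mean is $(\beta\eta_\ell\sigma_{\ell+1},0)$. Therefore
\begin{equation}\label{eq:gap}
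v=\frac{\iota Hp_L\eta_L}{13}=\frac{\iota H\phi^{L/2}}{13L\sqrt{n(L+1)}} .
\end{equation}
Its absolute value is at least $n^{-1/2}e^{c\sqrt{\log n}}$ for some $c=c(\gamma)>0$ and all large $n$.

Any $f\in\spn\cF$ vanishes at the absorbing state and equals $\langle h_\ell,z\rangle+k_\ell t+c_\ell$ on $\cX_\ell$, for some coefficients. Then
\[
q(f)=\sum_\ell p_\ell\big(\eta_\ell\langle h_\ell,\sigma_\ell\rangle+c_\ell\big),\qquad
\|f\|_\mu^2=\sum_\ell p_\ell\big(a_\ell^2|h_\ell|^2+c_\ell^2\big).
\]
By Cauchy--Schwarz, $q(f)^2\le\|f\|_\mu^2\sum_\ell p_\ell(\eta_\ell^2/a_\ell^2+1)\le2\|f\|_\mu^2$.

\paragraph{The sign cannot be detected.}
We use the second moment method. Let $\PP_0$ be the law of one sample when $g_{\sigma_\ell}$ is replaced by $0$ in all transition and reward means. It depends on neither $\boldsymbol\sigma$ nor $\iota$. Let $\bar\PP_\iota$ be the law of the $n$ samples when $\boldsymbol\sigma$ is uniform. Then
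\[
1+\chi^2(\bar\PP_\iota,\PP_0^{n})=\EE\,K(\boldsymbol\sigma,\tilde{\boldsymbol\sigma})^n .
\]
Here $\boldsymbol\sigma$ and $\tilde{\boldsymbol\sigma}$ are independent and uniform, and $K$ is the $L^2(\PP_0)$ inner product of their one-sample likelihood ratios.

For a $\pm1$ variable with reference mean $m_0$ and alternative means $m_1,m_2$, this inner product is $1+(m_1-m_0)(m_2-m_0)/(1-m_0^2)$. Put $U_\ell=\langle\sigma_\ell,\tilde\sigma_\ell\rangle$ and $U_{L+1}=0$. Condition on a data state of layer $\ell$ with index $j$, multiply over the independent coordinates, and use $1+y\le e^y$. The conditional inner product is at most
\[
\exp(\sigma_{\ell,j}\tilde\sigma_{\ell,j}\,y_\ell),\qquad y_\ell=a_\ell^2\big(\beta^2D_{\ell+1}U_{\ell+1}+\vartheta_\ell\big).
\]
Here $\vartheta_\ell=\theta^2/(1-\theta^2\eta_\ell^2)\le2$ for $\ell<L$, and $\vartheta_L=1/169$. Uniformly, $|y_\ell|\le n^{-3/4+o(1)}$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and averaging over the states gives
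\[
K\le1+\sum_\ell p_\ell(U_\ell y_\ell+y_\ell^2),\qquad
K^n\le\exp\Big(\sum_\ell np_\ell|U_\ell y_\ell|+o(1)\Big).
\]
Let $Z_\ell=\sqrt{s_\ell}\,U_\ell$. By \eqref{eq:snr} and $s_{\ell+1}\ge1$,
\[
np_\ell|U_\ell y_\ell|\le\frac{\sqrt2}{L^2}\,|Z_\ell|\,(4b|Z_{\ell+1}|+2)\le\frac{Cb}{L^2}\,(1+Z_\ell^2+Z_{\ell+1}^2).
\]
We have $Z_0=1$ and $Z_{L+1}=0$, and $Z_1,\dots,Z_L$ are independent. For $1\le\ell\le L$, the overlap $U_\ell$ is an average of $s_\ell$ independent variables, each equal to $1$ with probability $1/b$ and to $-1/(b-1)$ otherwise. These have mean zero and lie in $[-1,1]$. Hoeffding's lemma gives $\EE e^{tZ_\ell}\le e^{t^2/2}$, and hence $\EE e^{tZ_\ell^2}\le(1-2t)^{-1/2}$ for $0\le t<1/2$. It follows that
\[
\EE K^n\le\exp\big(O(b/L)+o(1)\big)\to1 .
\]
So the total variation distance between $\bar\PP_{+}$ and $\bar\PP_{-}$ tends to zero. The sign of $\hat v$ thus fails to equal $\iota$ with average probability at least $1/2-o(1)$. On that event $|\hat v-v|\ge|v|$, and \eqref{eq:gap} completes the proof. \qed

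\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

Both parts use the budget $B=\kappa$. The set $\cW$ and the weights \eqref{eq:balance} are defined with the size of the current batch.

\subsection{Proof of Part (a)}

By enlarging $C_\gamma$, we may assume that $n$ is large in terms of $\gamma$. Let $J=\lceil\log n/\log(1/(2\gamma))\rceil$ and $\bar\rho=\fR_n+\sqrt{\log(2/\delta)/n}$. For $j=1,\dots,J+1$, write $i=J+2-j$. Give batch $j$ the size $m_j=\lfloor n/(2i^2)\rfloor$, and put $u_j=\log(12/\delta)+i$. By Lemma~\ref{lem:rad}(a),
\[
\rho^{(j)}:=\fR_{m_j}+\sqrt{u_j/m_j}\le Ci^2\bar\rho .
\]
Set $c_0=\xi$. For $j\le J$, use batch $j$ to compute $c_j=(1-\gamma)\xi+\gamma\nu'_{c_{j-1}}$. Return $H$ times the weighted sum of the rewards of batch $J+1$, with weights $w^{c_J}$.

Lemma~\ref{lem:weights} and minimality of the weights give
\[
\|\nu_{c_{j-1}}-q\|\le2\|c_{j-1}-q\|+26\kappa\rho^{(j)} .
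\]
Lemma~\ref{lem:rad}(b) gives $\|N_{c_{j-1}}\|\le12\kappa\rho^{(j)}$. Since $c_j-q=\gamma(\nu_{c_{j-1}}-q)P+\gamma N_{c_{j-1}}$ and $P\cF\subseteq\cF$,
\[
\|c_j-q\|\le2\gamma\|c_{j-1}-q\|+38\kappa\rho^{(j)} .
\]
The series $\sum_i(2\gamma)^ii^2$ converges, so $\|c_J-q\|\le2/n+C_\gamma\kappa\bar\rho$. On the last batch we obtain $\|\nu_{c_J}-q\|\le C_\gamma\kappa\bar\rho$, and Hoeffding's inequality bounds the reward noise by $C\kappa\bar\rho$. The total failure probability is at most $\sum_j11e^{-u_j}\le\delta$. \qed

\subsection{Proof of Part (b)}

Constants here may depend on $p$. Put $\zeta=(2-p)/4$ and $\bar p=2-2\zeta\in(p,2)$. Let $\cF_t=\{f\in\cF:\|f\|_\infty\le t\}$, with seminorm $\|\cdot\|_{(t)}$. Then $\gamma P\cF_t\subseteq\cF_t$ and $\|\cdot\|_{(t)}\le\|\cdot\|$. We need two facts.

\smallskip\noindent\emph{Fact 1.} $\fR_m(\cF_t)\le Ct^{\zeta}\sqrt{A/m}$.

Indeed, covering the ball of radius $2$ in $V_s$ shows that $\cF$ has sup-norm entropy at most $CAs^{-\bar p}$ at scale $2s$. Dudley's integral over $(0,t)$ gives the claim.

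\smallskip\noindent\emph{Fact 2.} The signed measures with $\|\nu\|_{(t)}\le\tau$ can be split into at most $\exp(CAt^{-\bar p})$ sets of $\|\cdot\|$-diameter at most $6\tau$.

On $\spn\cF$, the gauge of $\cF_t$ is the maximum of the gauge of $\cF$ and $\|\cdot\|_\infty/t$. By Hahn--Banach, $\nu=\nu_1+\nu_2$ there, for linear functionals such that $|\nu_1|\le\tau$ on $\cF$ and $|\nu_2(f)|\le\tau\|f\|_\infty/t$ for all bounded $f$. Split the possible restrictions of $\nu_2$ to $V_t$ into at most $(1+4/t)^{\dim V_t}$ cells of diameter at most $\tau$ in the dual norm. Each $f\in\cF$ can be written as $g+h$ with $g\in V_t$, $\|g\|_\infty\le2$ and $\|h\|_\infty\le t$. Two measures in the same cell therefore differ on $f$ by at most $2\tau+2\tau+2\tau$.

\smallskip\noindent\emph{The estimator.} Let $J=\lceil\frac12\log_2n\rceil$, $R=72\Gamma$, $\vartheta=(4R)^{-1/\zeta}$ and $u=\log(20/\delta)$. With $i=J-j$ and a large constant $C_1$, set
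\[
t_j=\vartheta^{i},\qquad\tau_j=C_1\kappa\vartheta^{-1}R^{1-i}\sqrt{Au/n},\qquad m_j=\lfloor n2^{-i-1}\rfloor,\qquad u_j=u+i .
\]
Obtain $\cC_0$ by thinning the set of all probability measures at scale $\tau_0$. Then run steps 2 and 3 of Algorithm~1 on batches of sizes $m_1,\dots,m_J$. In round $j$, use $\|\cdot\|_{(t_j)}$ in \eqref{eq:balance} and \eqref{eq:test}, but thin in $\|\cdot\|$.

\smallskip\noindent\emph{Analysis.} We show by induction that $\log|\cC_j|\le CAt_j^{-\bar p}$, with the constant of Fact~2, and that $\cC_j$ contains a point within $2\tau_j$ of $q$. Probability measures satisfy $\|\nu\|_{(t_0)}\le t_0\le R^{-J}/n\le\tau_0/6$. So Fact~2 and maximality prove the case $j=0$.

In round $j$, apply Lemmas~\ref{lem:rad}(b) and~\ref{lem:weights} to the class $\cF_{t_j}/t_j$, taking a union bound over $\cC_{j-1}$ in the former. With probability at least $1-10e^{-u_j}$, all the norms $\|N_c\|_{(t_j)}$, and the $\|\cdot\|_{(t_j)}$-distance from $q$ to some weighted sample, are at most
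\[
\frac{C\kappa}{\sqrt{m_j}}\Big(\sqrt A\,t_j^{\zeta}+t_j\sqrt{At_{j-1}^{-\bar p}+u_j}\Big)
\le C\kappa\vartheta^{-1}(4R)^{-i}\,2^{i}\sqrt{Au/n}\le\tau_{j-1}.
\]
We used $t_jt_{j-1}^{-\bar p/2}\le\vartheta^{-1}t_j^\zeta$, $t_j^\zeta=(4R)^{-i}$ and $\sqrt{u_j/m_j}\le C2^i\sqrt{u/n}$.

By Lemma~\ref{lem:test}(c) for $\cF_{t_j}$, the good candidate passes. Hence $\cC_j$ contains a point within $2\tau_j$ of $q$. By Lemma~\ref{lem:test}(b) for $\cF_{t_j}$, every survivor has $\|\res(c)\|_{(t_j)}\le12\tau_{j-1}$. Fact~2 and Lemma~\ref{lem:test}(a) for $\cF$ split the survivors into at most $\exp(CAt_j^{-\bar p})$ sets of diameter at most $72\Gamma\tau_{j-1}=\tau_j$. This completes the induction.

Since $t_J=1$, every $\hat q\in\cC_J$ satisfies $\|\hat q-q\|\le12\Gamma\tau_{J-1}$. With probability at least $1-2e^{-u}$, the reward noise of every candidate in $\cC_{J-1}$ is at most $C\kappa\sqrt{(A\vartheta^{-\bar p}+u)/n}\le\tau_{J-1}$. As in \eqref{eq:value}, $|\hat v-v|\le H\tau_J$, which is the claimed bound. The total failure probability is at most $\sum_j10e^{-u_j}+2e^{-u}\le\delta$. \qed

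\end{document}
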